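\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp variance results for nonparametric estimators of circular trend surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circular trend surface is usually estimated by smoothing the sines and cosines of the observed angles and taking an arctangent. Meil\'an-Vila, Crujeiras and Francisco-Fern\'andez stated an asymptotic variance formula for this estimator under conditions on the covariances of the errors. We show that those conditions do not imply the formula, which can be too small by an arbitrarily large factor. We replace it by a sharp bound, with an extra term in which the variance of the smoothed cosines has weight $\pi^2$. We then propose a linearized estimator that attains the original formula under weaker conditions. The result covers every polynomial degree and both short- and long-range correlation, with no mixing or distributional assumption. For a family of correlation structures that includes uncorrelated errors, the new estimator is asymptotically minimax among all estimators, with the exact constant. The formula is also proved for the arctangent estimator when the errors are wrapped Gaussian, projected Gaussian or mixing.
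\end{abstract}

\noindent\textit{Keywords:} Angular risk, Circular data, Local polynomial regression, Minimax risk, Spatial correlation

\section{Introduction}

Directions of waves, winds and currents are recorded as angles at many sites, and nearby records tend to be alike. Kernel smoothing recovers the trend of such a field without a parametric model. To choose a bandwidth or assess the fit, one needs the variance of the estimator. Since usually little is known about the errors beyond their covariances, it matters whether this information determines that variance.

Kernel regression with a circular response was introduced by \citet{DPT}, for one covariate and independent or mixing data. \citet{MFCP} treated several covariates, \citet{NPR} obtained adaptive rates, and \citet{FM} allowed categorical covariates. For real-valued spatial data, \citet{OWY} and \citet{Liu} computed the variance of local linear smoothers under shrinking correlation, and \citet{KM} proved asymptotic normality under mixing. Recently, \citet{CL} obtained uniform rates and a central limit theorem for local Fr\'echet means of manifold-valued fields on a lattice. They assume polynomial $\beta$-mixing and data confined to a convex ball, which on the circle is an arc shorter than a half circle.

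The closest work is that of \citet{MCF}, called MCF below, which assumes nothing about the dependence beyond covariances. Its Theorem~1 states that the Nadaraya--Watson (NW) and local linear (LL) arctangent estimators have conditional variance
\begin{equation}\label{old}
\frac{\nu_0\sigma_1^2[1+f(x)\rho_{c_1}]}{n|H|\,\ell^2f(x)}+\op\Big(\frac1{n|H|}\Big),
\end{equation}
in the notation recalled below. The proof drops the remainder of a Taylor expansion. However, covariances only bound the probability of a large deviation by $O(1/(n|H|))$, and an event of that probability can contribute to the leading term.

We show that this does happen, so that (\ref{old}) is false under the stated assumptions, and we find how large the variance can be. We also remove the defect. After linearization around an oversmoothed pilot fit, the estimator satisfies a more general version of (\ref{old}) under covariance conditions alone. A lower bound shows that no estimator can improve on the resulting risk in general.

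Section~\ref{s2} describes the model and the estimators. Section~\ref{s31} gives the variance expansions, Section~\ref{s32} their sharpness, and Section~\ref{s33} the minimax result. Section~\ref{s4} discusses limitations. The proofs are in the Appendix.

\section{Regression model and estimators}\label{s2}

Throughout, $\ii$ is the imaginary unit, $\langle\theta\rangle$ is the representative of an angle $\theta$ in $(-\pi,\pi]$, and $\Arg$ takes values in that interval. Its value at $0$ is immaterial. We write $|H|$ for a determinant, $\|\cdot\|$ for Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. A subscript $*$ denotes conditioning on the design $X_1,\dots,X_n$, and $\|Y\|_*^2=\E_*|Y|^2$.

\subsection{A second-order model for circular responses}

Let $X_1,\dots,X_n$ be independent locations with density $f$ on $D\subseteq\R^d$, and let
\[
\Theta_i=[m(X_i)+\eps_i]\pmod{2\pi},\qquad i=1,\dots,n.
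\]
The errors satisfy, for $i\ne j$,
\begin{equation}\label{mom}
\begin{gathered}
\E_*\sin\eps_i=0,\qquad \E_*\cos\eps_i=\ell>0,\\
\Var_*\sin\eps_i=\sigma_1^2,\qquad \Cov_*(\sin\eps_i,\sin\eps_j)=\sigma_1^2\rho_{1,n}(X_i-X_j),\\
\Var_*\cos\eps_i=\sigma_2^2,\qquad \Cov_*(\cos\eps_i,\cos\eps_j)=\sigma_2^2\rho_{2,n}(X_i-X_j),
\end{gathered}
\end{equation}
where the $\rho_{k,n}$ are even, measurable and bounded by one in absolute value. We denote by $\mathcal E_n$ the set of all conditional laws of $(\eps_1,\dots,\eps_n)$ that satisfy (\ref{mom}).

This is the model of MCF with two relaxations. The covariances between sines and cosines are unrestricted, and $\rho_{k,n}$ need not be continuous or equal to one at the origin, so a nugget effect is allowed. MCF write $\ell(x)$, but $\ell^2+\sigma_1^2+\sigma_2^2=1$ forces this function to be constant.

\subsection{Arctangent and linearized estimators}

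Fix a point $x$, a degree $p\ge0$, a kernel $K$ and a bandwidth matrix $H$. Put $N=n|H|$ and $u_i=H^{-1}(X_i-x)$, and let $\phi(u)$ be the vector of monomials of degree at most $p$, starting with $1$. The local polynomial weights are
\[
w_i=N^{-1}e_1^\top S_n^{-1}\phi(u_i)K(u_i),\qquad S_n=N^{-1}\sum_iK(u_i)\phi(u_i)\phi(u_i)^\top,
\]
where $e_1=(1,0,\dots,0)^\top$. We work on the event that $S_n$ is invertible, whose probability will tend to one. The arctangent estimator is
\[
\hat m_H(x)=\Arg\hat z_H,\qquad \hat z_H=\sum_iw_ie^{\ii\Theta_i}.
\]
Given a larger pilot bandwidth $G$ and a threshold $\kappa_n>0$, we define the linearized estimator
\begin{equation}\label{new}
\tilde m_H(x)=\hat m_G(x)+\frac{\im\big(\hat z_H\overline{\hat z_G}\big)}{\max(|\hat z_G|,\kappa_n)^2}.
\end{equation}
Apart from the threshold, this is the first-order expansion of $\Arg\hat z_H$ around $\hat z_G$. It is a one-step estimator, in the spirit of \citet{FC}. Here the purpose of the step is to apply every nonlinear operation to the pilot, whose large deviations are rarer.

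The errors of the two estimators are
\[
\Delta_H=\langle\hat m_H(x)-m(x)\rangle,\qquad \tilde\Delta_H=\Delta_G+\tilde m_H(x)-\hat m_G(x).
\]
The angular error of (\ref{new}) is $\langle\tilde\Delta_H\rangle$, which is no larger than $\tilde\Delta_H$ in absolute value. The bias will be described by
\[
z_H=\ell\sum_iw_ie^{\ii[m(X_i)-m(x)]},\qquad \beta_H=\Arg z_H,
\]
which do not involve the correlation.

\section{Theoretical results}

\subsection{Asymptotic bias and variance}\label{s31}

The size of the stochastic error is measured by
\[
s_n(H)=\frac1{n|H|}+\sum_{k=1}^2\int_{\|u\|\le2}|\rho_{k,n}(Hu)|\,du,
\]
and we write $s_n=s_n(H)$. We use the following conditions.
\begin{enumerate}
\item[(C1)] The point $x$ is interior to $D$, $f$ and $e^{\ii m}$ are continuous at $x$, and $f(x)>0$.
\item[(C2)] $K$ is a bounded density that vanishes outside the unit ball.
\item[(C3)] $H$ is symmetric and positive definite, $H\to0$ and $s_n(H)\to0$.
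\item[(C4)] $G$ is symmetric and positive definite, $G\to0$, $\kappa_n\to0$ and $s_n(G)=o(\kappa_n^2s_n(H))$.
\end{enumerate}
Let $K_p(u)=e_1^\top(\int K\phi\phi^\top)^{-1}\phi(u)K(u)$ be the equivalent kernel and $\nu_p=\int K_p^2$. For a symmetric kernel, $K_0=K_1=K$. For $k=1,2$, define
\[
v_{k,n}=\sigma_k^2\Big[\frac{\nu_p}{Nf(x)}+\iint K_p(u)K_p(u')\rho_{k,n}(H(u-u'))\,du\,du'\Big].
\]

Two examples illustrate these quantities. First, we call the correlation short-ranged if
\begin{enumerate}
\item[(S)] for $k=1,2$, $\sup_nn\int|\rho_{k,n}|<\infty$, $n\int\rho_{k,n}\to\rho_{c_k}$, and $n\int_{\|H^{-1}t\|>\eta}|\rho_{k,n}(t)|\,dt\to0$ for every $\eta>0$.
\end{enumerate}
Then $s_n\asymp1/N$. Since $t\mapsto\int K_p(u)K_p(u-t)\,du$ is bounded and continuous,
\begin{equation}\label{short}
v_{k,n}=\frac{\nu_p\tau_k+o(1)}{Nf(x)},\qquad \tau_k=\sigma_k^2[1+f(x)\rho_{c_k}].
\end{equation}
Second, take $H=hI$ and the long-range model $\rho_{k,n}(t)=(1+\|t/\delta_n\|^2)^{-\gamma/2}$, with $0<\gamma<d$ and $\delta_n=o(h)$. Then $s_n\asymp1/N+(\delta_n/h)^\gamma$, and the double integral in $v_{k,n}$ is asymptotic to $(\delta_n/h)^\gamma\iint K_p(u)K_p(u')\|u-u'\|^{-\gamma}du\,du'$. In both examples (C4) holds for
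\[
G=t_nH,\qquad\kappa_n=1/\log t_n,
\]
whenever $t_n\to\infty$ and $t_nH\to0$. The pilot can therefore be chosen without knowing the correlation.

\begin{theorem}\label{t1}
Under (\ref{mom}) and \textup{(C1)--(C4)}, for every $p\ge0$,
\begin{align}
\E_*\tilde\Delta_H&=\beta_H+\Op(|z_H-z_G|^2)+\op(s_n^{1/2}),\nonumber\\
\Var_*\tilde\Delta_H&=\frac{v_{1,n}}{\ell^2}+\op(s_n).\label{main}
\end{align}
For $\langle\tilde\Delta_H\rangle$, relation (\ref{main}) holds with ``$\le$'', and with equality if $\pi\ell>\int|K_p|$. All remainders are uniform over $\mathcal E_n$.
\end{theorem}

\begin{rem}
Assumptions (A1)--(A5) of MCF imply (C1)--(C3) and (S). For the last part of (S), note that their (A4) gives $n^{1/2}\lambda_{\min}(H)\to\infty$. By (\ref{short}), the right side of (\ref{main}) is then exactly (\ref{old}) for $p=0,1$. Theorem~\ref{t1} needs no derivatives of $f$, $m$ or $K$, no bound on the eigenvalue ratio of $H$, and no condition on cross-covariances. It also weakens $n|H|\lambda_{\min}^d(H)\to\infty$ to $n|H|\to\infty$, and it covers long-range correlation.
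\end{rem}

The arctangent estimator satisfies the same expansion under either of two further conditions on the dependence.
\begin{enumerate}
\item[(D1)] $\eps_i=\Psi_n(Y_i)$ for a measurable function $\Psi_n$. Given the design, the $Y_i$ are jointly Gaussian standard normal vectors of a fixed dimension, with $\Cov_*(Y_i,Y_j)=R_n(X_i-X_j)$ for $i\ne j$. Moreover, $(\log N)^2\int_{\|u\|\le2}\|R_n(Hu)\|^2du\to0$.
\item[(D2)] The eigenvalue ratio of $H$ is bounded. There is a bounded nonincreasing function $\alpha(t)=o(t^{-d})$ such that, given the design, any two groups of errors with at most four members in total, located at distance at least $r$, have strong mixing coefficient at most $\alpha(n^{1/d}r)$.
\end{enumerate}
Condition (D1) covers wrapped and projected Gaussian processes with shrinking correlation, including long-range ones.

\begin{theorem}\label{t2}
Assume (\ref{mom}) and \textup{(C1)--(C3)}, and let $p\ge0$.
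\begin{enumerate}
\item[(a)] Uniformly over $\mathcal E_n$, $\E_*\Delta_H=\beta_H+\Op(s_n)$ and
\begin{equation}\label{upper}
\Var_*\Delta_H\le\frac{v_{1,n}+\pi^2v_{2,n}}{\ell^2}+\op(s_n).
\end{equation}
\item[(b)] If \textup{(D1)} or \textup{(D2)} holds, then $\Var_*\Delta_H=v_{1,n}/\ell^2+\op(s_n)$.
\end{enumerate}
\end{theorem}

\subsection{Worst-case variance of the arctangent estimator}\label{s32}

The second term in (\ref{upper}) cannot be removed. For the exact constant we use one more condition.
\begin{enumerate}
\item[(W)] $f$ is bounded, $\sigma_1,\sigma_2>0$, and each $\rho_{k,n}$ is a positive semidefinite function with $\rho_{k,n}(0)=O(1/\log n)$.
\end{enumerate}
Under (W), individual correlations are weak, although their total effect need not be. Both (S) and (W) hold for uncorrelated errors. They also hold for $\rho_{k,n}(t)=a_k(n\delta_n^d)^{-1}\exp(-\|t\|/\delta_n)$, where $a_k\ge0$, $n\delta_n^d/\log n\to\infty$ and $\delta_n=o(\lambda_{\min}(H))$. This family gives every pair $\rho_{c_1},\rho_{c_2}\ge0$.

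\begin{theorem}\label{t3}
Assume \textup{(C1)--(C3)}, and let $p\ge0$.
\begin{enumerate}
\item[(a)] Let $f$ be uniform on the unit cube, $m\equiv0$ and $H=hI$. For every $A>0$ there are strictly stationary error fields, independent of the design, whose sines are uncorrelated with their cosines, which satisfy (\ref{mom}) with
\[
\rho_{1,n}(t)=\rho_{2,n}(t)=\prod_{j=1}^d(1-n^{1/d}|t_j|)_+,
\]
and for which $\PP(\Var_*\Delta_H\ge A\,v_{1,n}/\ell^2)\to1$.
\item[(b)] If \textup{(S)} and \textup{(W)} hold and $\ell\sup_u|1-K_p(u)/\nu_p|<1$, then
\[
\sup_{\mathcal E_n}\Var_*\Delta_H=\frac{\nu_p(\tau_1+\pi^2\tau_2)}{n|H|\,\ell^2f(x)}\,[1+\op(1)].
\]
\end{enumerate}
\end{theorem}

\begin{rem}
In part (a), take $d\le2$, $nh^{2d}\to\infty$ and a smooth spherically symmetric kernel. The correlation function is continuous, equals one at the origin, has integral $1/n$ and vanishes for $\|t\|>\sqrt{2/n}$. All the assumptions of MCF hold, so this is a counterexample to their Theorem~1. It uses pairwise independent variables, a classical source of counterexamples in limit theory \citep{Jan,Bra}.
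\end{rem}

\subsection{Optimal bandwidth and minimax risk}\label{s33}

For $L>0$, let $\mathcal M(L)$ be the class of functions $m$ for which there is a vector $a$, with $\|a\|\le L$, such that
\[
|m(t)-m(x)-a^\top(t-x)|\le L\|t-x\|^2/2,\qquad t\in D.
\]
Suppose that $\tau_1>0$, and let $\omega_d$ be the volume of the unit ball. Balancing the largest squared bias against (\ref{main}) leads to
\begin{equation}\label{hopt}
h=\Big\{\frac{2(d+2)(d+4)\tau_1}{d\,\omega_dL^2\ell^2f(x)\,n}\Big\}^{1/(d+4)},\qquad r_n=\frac{d\,L^2h^4}{4(d+4)}.
\end{equation}

\begin{theorem}\label{t4}
Take $p=1$, $K(u)\propto(1-\|u\|^2)_+$, $H=hI$ with $h$ as in (\ref{hopt}), $G=(\log n)H$ and $\kappa_n=1/\log\log n$. Under \textup{(C1)} and \textup{(S)},
\[
\sup_{\mathcal M(L),\,\mathcal E_n}\E_*\langle\tilde m_H(x)-m(x)\rangle^2\le r_n[1+\op(1)].
\]
If \textup{(W)} also holds, then, with the infimum over all estimators,
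\[
\inf_{\check m}\sup_{\mathcal M(L),\,\mathcal E_n}2\,\E_*\{1-\cos[\check m-m(x)]\}\ge r_n[1+\op(1)].
\]
\end{theorem}

Since $2(1-\cos\theta)\le\theta^2$, under (W) the minimax risk is asymptotic to $r_n$ for both losses, and (\ref{new}) attains it.

\begin{rem}
For independent real-valued data, \citet{Fan} and \citet{FGGBE} showed that this kernel and the analogous constant are minimax among linear smoothers. We use the same pair of hardest trends. The idea that two-valued laws can make a linear rule minimax over a large family of distributions goes back to \citet{HL}. The work here lies in constructing such laws for angles, with every moment in (\ref{mom}) matched exactly.
\end{rem}

\begin{rem}
For this kernel, $\sup|1-K/\nu_1|=\max(1,d/4)$, so Theorem~\ref{t3}(b) applies to every $\ell$ when $d\le4$. Apply it with $m(t)=L\|t-x\|^2/2$ and bandwidth $ch$, and put $\chi=1+\pi^2\tau_2/\tau_1$. The worst mean squared error of the arctangent estimator is then asymptotically at least
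\[
r_n\,\frac{dc^4+4\chi c^{-d}}{d+4}\ge r_n\,\chi^{4/(d+4)}.
\]
Thus no choice of $c$ makes it minimax.
\end{rem}

\section{Conclusions, limitations, and further research}\label{s4}

Covariances do not determine the asymptotic variance of the arctangent estimator. They give the sharp bound (\ref{upper}), and the smaller value (\ref{old}) requires more information, such as (D1) or (D2). The linearized estimator attains the smaller value from covariances alone, at the cost of one additional smoothing.

The results are asymptotic and concern a fixed interior point. The bandwidth (\ref{hopt}) depends on unknown quantities, and we have not studied data-driven choices or finite-sample behavior. The exact lower bounds are proved under (W), and their least favorable laws depend on the design, as (\ref{mom}) permits. We leave open the exact constants when neighboring errors are strongly correlated, or when the errors must come from a field independent of the design.

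\section*{Appendix. Proofs of the theorems}

\subsection*{Preliminary approximations}

The letter $C$ denotes a constant that may change from line to line. Let $J_i=\mathbf 1\{\|u_i\|\le1\}$. For bounded $g$ vanishing outside the unit ball, Chebyshev's inequality gives
\begin{equation}\label{lln}
N^{-1}\sum_ig(u_i)=f(x)\int g+\op(1).
\end{equation}
Applying this to the entries of $S_n$, we get, uniformly in $i$,
\begin{equation}\label{w}
w_i=\frac{K_p(u_i)+\op(1)J_i}{Nf(x)}.
\end{equation}
Also, $\sum w_i=1$ and $\sum|w_i|=\int|K_p|+\op(1)$. Hence $z_H=\ell+\op(1)$ and $\beta_H=\op(1)$. The quantity
\[
T_n=N^{-2}\sum_{i,j}J_iJ_j\big\{|\Cov_*(\sin\eps_i,\sin\eps_j)|+|\Cov_*(\cos\eps_i,\cos\eps_j)|\big\}
\]
has expectation at most $Cs_n$. Treating sines and cosines separately gives, for complex coefficients determined by the design,
\begin{equation}\label{lin}
|a_i|\le AJ_i/N\ \text{ for all }i\quad\Longrightarrow\quad\Big\|\sum_ia_i(e^{\ii\eps_i}-\ell)\Big\|_*^2\le2A^2T_n.
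\end{equation}
Put $Z_H=e^{-\ii m(x)}\hat z_H$, so that $\E_*Z_H=z_H$ and $\Delta_H=\Arg Z_H$. Define real variables $U,V$ by
\[
W=U+\ii V=\sum_iw_i(e^{\ii\eps_i}-\ell).
\]
Suppose that $z=\ell+\op(1)$ depends only on the design. Then $(Z_H-z_H)/z-W/\ell$ is a sum as in (\ref{lin}), with $A=\op(1)$. It is therefore bounded by $\op(1)$ whatever the errors are, and
\begin{equation}\label{approx}
\|(Z_H-z_H)/z-W/\ell\|_*^2=\op(s_n).
\end{equation}

\begin{lemma}\label{l1}
$\E_*V^2=v_{1,n}+\op(s_n)$ and $\E_*U^2=v_{2,n}+\op(s_n)$.
\end{lemma}

\begin{proof}
By (\ref{w}), replacing $w_i$ by $K_p(u_i)/(Nf(x))$ changes either moment by $\op(1)T_n$. The diagonal terms are then given by (\ref{lln}). For the others, consider $B=N^{-2}\sum_{i\ne j}b_{ij}$, where $b_{ij}=K_p(u_i)K_p(u_j)\rho_{k,n}(X_i-X_j)$. By continuity of $f$, $\E B/f^2(x)$ differs from the double integral in $v_{k,n}$ by $o(s_n)$. Moreover, $\E b_{12}^2\le C|H|^2s_n$ and $|\E(b_{12}\mid X_1)|\le CJ_1|H|s_n$. The variance formula for a $U$-statistic gives
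\[
\Var B\le CN^{-4}\big(n^2|H|^2s_n+n^3|H|^3s_n^2\big)\le Cs_n^2/N=o(s_n^2).\qedhere
\]
\end{proof}

These bounds involve the errors only through (\ref{mom}), so they are uniform over $\mathcal E_n$. They are also uniform over trends with a common modulus of continuity at $x$.

\subsection*{Proof of Theorem \ref{t1}}

Write $\tilde\Delta_H=\Phi(Z_H,Z_G)$, where $\Phi(a,b)=\Arg b+\im(a\bar b)/\max(|b|,\kappa_n)^2$. For large $n$ we have $\kappa_n\le\ell/2$. With probability tending to one, the design ensures that $|z_G-\ell|\le\ell/4$ and $|Z_H|\le C$.

On the disk $|b-z_G|\le\ell/4$ we have $\re b\ge\ell/2$, so $\Phi(Z_H,b)=\Arg b+\im(Z_H/b)$ is Lipschitz in $b$ with a bounded constant. Everywhere, $|\Phi(Z_H,b)|\le\pi+C/\kappa_n$. Hence
\begin{equation}\label{pilot}
|\Phi(Z_H,Z_G)-\Phi(Z_H,z_G)|\le C|Z_G-z_G|/\kappa_n.
\end{equation}
By (\ref{lin}) for the bandwidth $G$, and by (C4), the right side has conditional second moment $\Op(s_n(G)/\kappa_n^2)=\op(s_n)$.

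Next, $\Phi(Z_H,z_G)=\tilde\beta+\im[(Z_H-z_H)/z_G]$, where $\tilde\beta=\Arg z_G+\im(z_H/z_G)$. By (\ref{approx}),
\[
\|\tilde\Delta_H-\tilde\beta-V/\ell\|_*^2=\op(s_n).
\]
Since $\E_*V=0$, Lemma~\ref{l1} gives (\ref{main}). The bias formula follows because $\beta_H=\Arg z_G+\im\log(z_H/z_G)=\tilde\beta+\Op(|z_H-z_G|^2)$.

Reduction modulo $2\pi$ has an effect only if $|\tilde\Delta_H|\ge\pi$. Therefore
\[
|\langle\tilde\Delta_H\rangle-\tilde\beta|\le\frac{\pi+|\tilde\beta|}{\pi-|\tilde\beta|}\,|\tilde\Delta_H-\tilde\beta|,
\]
which proves the inequality for $\langle\tilde\Delta_H\rangle$. If $\pi\ell>\int|K_p|$, then $|\tilde\Delta_H|<\pi$ whenever $|Z_G-z_G|$ is below a small fixed constant. Thus $|\tilde\Delta_H-\langle\tilde\Delta_H\rangle|$ is bounded as in (\ref{pilot}), and equality follows.\qed

\subsection*{Proof of Theorem \ref{t2}}

(a) We first show that, for $r\ge0$ and $|\theta|\le\pi$,
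\begin{equation}\label{ineq}
\theta^2\le r^2\sin^2\theta+\pi^2(1-r\cos\theta)^2.
\end{equation}
This is clear if $\theta=0$ or $\cos\theta\le0$. Otherwise, write $1=(r\sin\theta)\cot\theta+(1-r\cos\theta)$. By the Cauchy--Schwarz inequality, the right side of (\ref{ineq}) is at least $(\cot^2\theta+\pi^{-2})^{-1}$. Since $0\le\theta\cot\theta\le1-\theta^2/3$, we have $\theta^2(\cot^2\theta+\pi^{-2})\le1$, which proves (\ref{ineq}).

Let $\zeta=Z_H/z_H-1$, and suppose that $|\beta_H|<\pi/2$. If $|\zeta|\le1/2$, then $\Delta_H-\beta_H=\Arg(1+\zeta)$. In all cases, $|\Delta_H-\beta_H|\le|\Arg(1+\zeta)|+2|\beta_H|$, reading $|\Arg0|$ as $\pi$. It follows that
\begin{align}
|\Delta_H-\beta_H-\im\zeta|&\le C|\zeta|^2,\label{taylor}\\
(\Delta_H-\beta_H)^2&\le(\im\zeta)^2+\pi^2(\re\zeta)^2+C|\beta_H||\zeta|^2.\nonumber
\end{align}
Take conditional expectations, and use $\E_*\zeta=0$, (\ref{approx}) and Lemma~\ref{l1}.

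(b) It suffices to prove that
\begin{equation}\label{four}
\E_*|W|^4=\op(s_n).
\end{equation}
Indeed, $\zeta-W/\ell$ is bounded by $\op(1)$, so (\ref{approx}) and (\ref{four}) give $\E_*|\zeta|^4=\op(s_n)$. Then (\ref{taylor}) gives $\|\Delta_H-\beta_H-V/\ell\|_*^2=\op(s_n)$, and Lemma~\ref{l1} applies.

Assume (D1), and let $\lambda$ be the largest eigenvalue of the conditional covariance matrix of $(Y_i:J_i=1)$. Bounding it by the Frobenius norm gives
\[
\E\lambda^2\le CN+CN^2\int_{\|u\|\le2}\|R_n(Hu)\|^2du,
\]
so $\lambda=\op(N/\log N)$. We use Theorem~1(i) of \citet{CDP}: if standard normal vectors $Y_i$ are jointly Gaussian with covariance matrix $\preceq\lambda I$, then $\E\prod F_i(Y_i)\le\prod[\E F_i(Y_i)^\lambda]^{1/\lambda}$ for all measurable $F_i\ge0$. Together with Hoeffding's lemma, this gives $\E_*e^{tV}\le\exp(\lambda t^2\sum w_i^2/2)$, and likewise for $U$. Hence, for every $\eta>0$,
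\[
\PP_*(|W|>\eta)\le4\exp\Big(-\frac{\eta^2}{4\lambda\sum w_i^2}\Big)=\op(1/N).
\]
Now (\ref{four}) follows from $\E_*|W|^4\le\eta^2\|W\|_*^2+\Op(1)\PP_*(|W|>\eta)$.

Assume (D2). Let $\xi_i=\sin\eps_i$ for all $i$, or $\xi_i=\cos\eps_i-\ell$ for all $i$. Four points $u_i,u_j,u_k,u_l$ of diameter $r$ can be split into two nonempty groups at distance at least $r/3$. The covariance of two bounded variables is at most four times their mixing coefficient times the product of their bounds. Since the $\xi_i$ are centered, there is $c>0$ such that $|\E_*\xi_i\xi_j\xi_k\xi_l|$ is at most $C\alpha(cN^{1/d}r)$ plus the three products of two absolute covariances.

Sum over the quadruples with $J_iJ_jJ_kJ_l=1$ and divide by $N^4$. The products contribute at most $3T_n^2=\op(s_n)$. Among the mixing terms, those with at most two distinct indices have total expectation $O(N^{-2})$. Those with three or four distinct indices have total expectation at most $C\int\alpha(cN^{1/d}r)$, the integral being over three or four copies of the unit ball. Now $N\alpha(cN^{1/d}r)$ tends to zero and is bounded by $Cr^{-d}$, which is integrable on both domains. These integrals are thus $o(1/N)$, and (\ref{four}) follows.\qed

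\subsection*{Circular laws with prescribed moments}

In this subsection (C1)--(C3), (S) and (W) hold. Let $\Gamma_k=(\rho_{k,n}(X_i-X_j))_{i,j\le n}\succeq0$. Let $g$ be bounded, vanish outside the unit ball and have $\int g^2>0$. Let $b$ be the vector $(g(u_i))_{i\le n}$ divided by its norm. By (\ref{lln}), $\max|b_i|=\op(1)$.

\begin{lemma}\label{l2}
With probability tending to one, all absolute row sums of $\Gamma_k$, and hence $\|\Gamma_k\|$, are at most $C$. Moreover, $\|\Gamma_kb-f(x)\rho_{c_k}b\|=\op(1)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_{k,n}$. Given $X_i$, the variables $|\rho(X_i-X_j)|$, $j\ne i$, are independent and bounded by $\rho(0)\le C_0/\log n$, and their means add up to at most $C_1$. By the exponential Markov inequality with parameter $(\log n)/C_0$, their sum exceeds $2C_0+2C_1$ with probability at most $n^{-2}$. A union bound proves the first claim.

For the second, the diagonal of $\Gamma_k$ is negligible. Splitting into conditional variance and squared bias given $X_i$, we obtain
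\begin{multline*}
\E\,\frac1N\sum_i\Big[\sum_{j\ne i}\rho(X_i-X_j)g(u_j)-f(x)\rho_{c_k}g(u_i)\Big]^2\\
\le Cn\int\rho^2+C\|k_n*(gf_n)-f(x)\rho_{c_k}g\|_{L^2}^2,
\end{multline*}
where $k_n(u)=(n-1)|H|\rho(Hu)$ and $f_n(u)=f(x+Hu)$. The first term is $O(\rho(0))$. By (S), the $k_n$ are bounded in $L^1$, concentrate at the origin and have integrals tending to $\rho_{c_k}$. Since $gf_n\to f(x)g$ in $L^2$, the second term also tends to zero. Normalizing by (\ref{lln}) ends the proof.
\end{proof}

There are thus sets of designs, with probabilities tending to one, on which the preceding limits hold uniformly and $T_n\le C/N$. For Lemma~\ref{l4} and the lower bounds that use it, we fix an arbitrary design in each of these sets. Then $\op$ and $\Op$ become $o$ and $O$. Matrix remainders are in operator norm.

The next lemma combines truncation of Gaussian vectors, as in \citet{CW}, with inversion of the resulting covariance map, as in \citet{Kri}.

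\begin{lemma}\label{l3}
Let $A=A_n$ be symmetric matrices with zero diagonal, such that $\|A\|=O(1)$ and $\lambda_{\min}(A)\ge-o(1)$. For large $n$ there is a centered random vector $\gamma$ with $\E\gamma_j\gamma_k=A_{jk}$ for $j\ne k$, whose coordinates are bounded by a nonrandom $o(1)$.
\end{lemma}

\begin{proof}
Choose $a=a_n>0$ with $a\to0$ and $A\succeq-aI$. The matrix $R_0=I+A/(2a)$ has unit diagonal, and $I/2\preceq R_0\preceq\Lambda I$ with $\Lambda=1+\|A\|/(2a)$. Let $\psi$ be the identity truncated at $\pm a^{-1/3}$ and rescaled so that $\E\psi^2(Y)=1$ for a standard normal $Y$. If $(Y,Y')$ is a standard Gaussian pair with correlation $r$, the Hermite expansion gives $\E\psi(Y)\psi(Y')=\sum_{j\ge1}c_jr^j$, where $c_j\ge0$ and $\sum c_j=1$. Furthermore,
\[
1-c_1=\min_t\E[\psi(Y)-tY]^2\le C\,\E[Y^2;|Y|>a^{-1/3}]=O(a^{4/3}).
\]
So, for large $n$, $c_1\ge1/2$ and $2\Lambda(1-c_1)\le1/2$.

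Let $\mathcal R$ be the compact convex set of matrices with unit diagonal and $0\preceq R\preceq2\Lambda I$. By the Schur product theorem, the entrywise powers $R^{\circ j}$ of a member also belong to $\mathcal R$, because $2\Lambda I-R^{\circ j}=(2\Lambda I-R)\circ R^{\circ(j-1)}$. Hence the continuous map
\[
R\mapsto c_1^{-1}\Big(R_0-\sum_{j\ge2}c_jR^{\circ j}\Big)
\]
sends $\mathcal R$ into itself. By Brouwer's theorem it has a fixed point $R$, and then $\sum_jc_jR^{\circ j}=R_0$. Take $(Y_j)$ centered Gaussian with covariance $R$, and set $\gamma_j=\sqrt{2a}\,\psi(Y_j)$. This vector has covariance $2aI+A$, and $|\gamma_j|=O(a^{1/6})$.
\end{proof}

For angles $\theta_1,\dots,\theta_n$, let $y\in\R^{2n}$ list their sines and then their cosines, and let $y_i=(\sin\theta_i,\cos\theta_i)^\top$. Other vectors and matrices of this size are split in the same way into pairs $\mu_i$ and $2\times2$ blocks $\Sigma_{ij}$. Put $\mu_0=(0,\ell)^\top$ and $S_0=\diag(\sigma_1^2,\sigma_2^2)$. Let $\Sigma^0$ be the covariance matrix prescribed by (\ref{mom}) when sines and cosines are uncorrelated. Then
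\[
\Sigma^0=\diag\big(\sigma_1^2(I+\Gamma_1),\,\sigma_2^2(I+\Gamma_2)\big)+o(1).
\]
The following lemma says that almost all the variance in the direction $b$ can be removed, while the other moments are prescribed exactly.

\begin{lemma}\label{l4}
Fix $0\le\lambda_k<\tau_k$, $k=1,2$. Suppose that vectors $\mu$ and symmetric matrices $\Sigma$ satisfy $\|\mu_i\|^2+\tr\Sigma_{ii}=1$ for all $i$, $\max_i\|\mu_i-\mu_0\|\to0$, and
\[
\Sigma=\Sigma^0-\diag(\lambda_1bb^\top,\lambda_2bb^\top)+o(1).
\]
For large $n$, there are random angles for which $y$ has mean $\mu$ and covariance $\Sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1: one angle.} There is a law $F$ on the circle whose sine and cosine have mean $\mu_0$ and covariance $S_0$, and which dominates a positive multiple of the uniform law. To obtain it, give a small weight $c$ to the uniform law. Give weight $1-c$ to a law with $\sin\theta=\pm s$ and $\cos\theta=\pm\sqrt{1-s^2}$, where $s^2=(\sigma_1^2-c/2)/(1-c)$. The two signs are independent, the first is symmetric, and the second is chosen so that $\E\cos\theta=\ell/(1-c)$. This is possible because $\ell^2<1-\sigma_1^2$.

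Adding to $F$ a signed density that is a small trigonometric polynomial of degree two, with no constant term, gives another probability law. In this way we obtain every nearby mean, together with every nearby second-moment matrix of trace one.

\emph{Step 2: balanced groups.} Let $M=\lfloor1/\max|b_i|\rfloor\to\infty$. Order the indices by the value of $b_i$, and cut them into consecutive groups with sizes between $M$ and $2M$. If $\Pi$ is the projection that averages within groups, then $\Pi_{ii}\le1/M$ and
\[
\|b-\Pi b\|^2\le2M(2\max|b_i|)^2\to0.
\]
Independently in each group, use stratified sampling \citep{MBC}. That is, for a group of size $M'$, draw one uniform point from each of $M'$ equal subintervals of $(0,1)$, apply the quantile function of $F$, and assign the resulting angles to the indices in random order. Call the vector of sines and cosines $y'$, and its covariance $\Sigma'$.

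Each angle has law $F$. The sum of the $y_i'$ over a group is a sum of independent terms confined to arcs of total length at most $2\pi$, so its covariance is bounded. By exchangeability, $\Sigma'_{ij}=-S_0/(M'-1)+O(M^{-2})$ for distinct members of a group. Therefore
\[
\Sigma'=\diag\big(\sigma_1^2(I-\Pi),\,\sigma_2^2(I-\Pi)\big)+o(1).
\]

\emph{Step 3: the missing covariance.} Fix $\eta\in(0,1)$ such that $\lambda_k\le\tau_k'$, where $\tau_k'=\sigma_k^2[(1-\eta)^2+f(x)\rho_{c_k}]$. Let $A$ be $\Sigma-(1-\eta)^2\Sigma'$ with its $2\times2$ diagonal blocks set to zero. This operation deletes the multiples of the identity, and the diagonal entries of $\Gamma_k$, $\Pi$ and $bb^\top$ tend to zero uniformly. Hence
\[
A=\diag(B_1-\lambda_1bb^\top,\,B_2-\lambda_2bb^\top)+o(1),\qquad B_k=\sigma_k^2[\Gamma_k+(1-\eta)^2\Pi].
\]
Here $B_k\succeq0$, $\|B_k\|\le C$ and $\|B_kb-\tau_k'b\|\to0$. It follows that
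\[
B_k-\tau_k'bb^\top=(I-bb^\top)B_k(I-bb^\top)+o(1),
\]
so $\lambda_{\min}(A)\ge-o(1)$. Lemma~\ref{l3} provides a uniformly small centered vector $\gamma$, taken independent of $y'$, with $\Cov(\gamma_i,\gamma_j)=A_{ij}$ for $i\ne j$.

\emph{Step 4: assembly.} Put $\Omega_i=\Sigma_{ii}+\mu_i\mu_i^\top$ and $\Omega_0=S_0+\mu_0\mu_0^\top$. These matrices have trace one, and $\max\|\Omega_i-\Omega_0\|\to0$. Given $(y',\gamma)$, use Step 1 to draw independent points $y_i''$ on the circle with mean and second-moment matrix
\[
\mu_0+(\mu_i-\mu_0+\gamma_i)/\eta\qquad\text{and}\qquad\Omega_0+(\Omega_i-\Omega_0)/\eta.
\]
Using independent coins, set $y_i=y_i''$ with probability $\eta$, and $y_i=y_i'$ otherwise. Then $\E y_i=\mu_i$ and $\E y_iy_i^\top=\Omega_i$. For $i\ne j$, $\Cov(y_i,y_j)=(1-\eta)^2\Sigma_{ij}'+A_{ij}=\Sigma_{ij}$.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}

(a) Fix $a\in(0,\pi/3)$. Partition $\R^d$ into cubic cells of side $n^{-1/d}$. Group them into cubic blocks of $M=k^d$ cells, where $k=3\lceil4hn^{1/d}/3\rceil$. The blocks have side at least $4h$, and $M\sim4^dN$.

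Independently in each block, assign values from $\{a,-a,\pi\}$ to the cells as follows. With probability $1/M$, give all cells the same uniformly chosen value. Otherwise, choose uniformly among the assignments in which each value occurs $M/3$ times. Two distinct cells of a block take the values $\theta,\theta'$ with probability
\[
\frac{\mathbf 1\{\theta=\theta'\}}{3M}+\frac{M-1}M\cdot\frac{(M/3)(M/3-\mathbf 1\{\theta=\theta'\})}{M(M-1)}=\frac19.
\]
So the cell values are pairwise independent.

Shift the whole pattern by an independent vector that is uniform on a block. The resulting field is strictly stationary, and we let $\eps_i$ be its value at $X_i$. Both correlation functions equal the probability that two points share a cell, which is the function in the statement. The cross-covariances vanish, $\ell=(2\cos a-1)/3$ and $\sigma_1^2=\frac23\sin^2a$. By (\ref{short}),
\[
\frac{Nv_{1,n}}{\ell^2}\to\frac{12\nu_p\sin^2a}{(2\cos a-1)^2}.
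\]
The ball of radius $h$ around $x$ lies in one block with probability at least $2^{-d}$. Thus, with probability at least $2^{-d}/(3M)$, all the errors in the ball equal $\pi$, and then $\Delta_H=\pi$. Since $\beta_H=0$, Theorem~\ref{t2}(a) gives $\E_*\Delta_H=\Op(1/N)$. Consequently,
\[
N\Var_*\Delta_H\ge\frac{\pi^2}{3\cdot8^d}+\op(1).
\]
This bound does not depend on $a$, so it suffices to take $a$ small.

(b) The upper bound follows from (\ref{upper}) and (\ref{short}). For the lower bound, take $g=K_p$ and fix $0<\lambda_k<\tau_k$. For small $\delta>0$, all the numbers
\[
c_i=\ell[1-(1+\delta)K_p(u_i)/\nu_p]
\]
lie in $[-1,1]$. By (\ref{lln}), $c_i=\ell-tb_i$ with $t^2\sim(1+\delta)^2\ell^2Nf(x)/\nu_p$. Let $Q_0$ be the law under which $\eps_i=\pm\arccos c_i$, with independent symmetric signs. The covariance $\Sigma^\dagger$ of $y$ under $Q_0$ has norm at most one.

Put $q=\lambda_2/t^2$. Let $Q_\pm$ be laws with sine means $\pm\sqrt{\lambda_1}\,b_i$, cosine means $\ell+qtb_i/(1-q)$, and covariance
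\[
\frac{\Sigma^0-q\Sigma^\dagger}{1-q}-\diag\Big(\lambda_1bb^\top,\frac{\lambda_2}{(1-q)^2}bb^\top\Big).
\]
They exist by Lemma~\ref{l4}. Its trace condition follows on substituting $\tr\Sigma^0_{ii}=1-\ell^2$ and $\tr\Sigma_{ii}^\dagger=1-c_i^2$. The mixture
\[
Q=qQ_0+\tfrac12(1-q)(Q_++Q_-)
\]
has means $\mu_0$ and, by the law of total covariance, covariance $\Sigma^0$. Hence $Q\in\mathcal E_n$.

Under $Q_0$, $Z_H\to-\delta\ell$ in probability, because $\sum w_ic_i\to-\delta\ell$ and $\sum w_i^2\to0$. Therefore $\E_{Q_0}(\Delta_H-\beta_H)^2\to\pi^2$.

By (\ref{approx}) and (\ref{taylor}), $\sqrt N(\Delta_H-\beta_H-V/\ell)\to0$ in probability under $Q$, and hence under $Q_\pm$. By (\ref{w}), the weight vector satisfies $\|w\|^2\sim\nu_p/(Nf(x))$ and $w/\|w\|-b\to0$ in norm. So, under $Q_\pm$, the mean of $V/\|w\|$ tends to $\pm\sqrt{\lambda_1}$ and its variance tends to $\epsilon=\tau_1-\lambda_1$. For small $\epsilon$, Chebyshev's inequality yields
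\[
\liminf\frac{N\ell^2f(x)}{\nu_p}\,\E_Q(\Delta_H-\beta_H)^2\ge(\sqrt{\lambda_1}-\epsilon^{1/4})^2(1-\epsilon^{1/2})+\frac{\pi^2\lambda_2}{(1+\delta)^2}.
\]
By Theorem~\ref{t2}(a), $\E_Q(\Delta_H-\beta_H)=O(1/N)$, so the variance obeys the same bound. Let $\lambda_k\uparrow\tau_k$ and $\delta\downarrow0$.\qed

\subsection*{Proof of Theorem \ref{t4}}

Let $g(u)=(1-\|u\|^2)_+$ and $t_0=Lh^2/2$, so that $r_n=t_0^2d/(d+4)$ and $1/N\asymp h^4$. Integration in polar coordinates gives
\[
\int g^2=\frac{8\omega_d}{(d+2)(d+4)},\qquad\nu_1=\frac{2(d+2)}{(d+4)\omega_d},\qquad\int\|u\|^2K(u)\,du=\frac d{d+4}.
\]

\emph{Upper bound.} LL weights reproduce linear functions. Hence, uniformly over $\mathcal M(L)$,
\[
\Big|\sum_iw_i[m(X_i)-m(x)]\Big|\le t_0\sum_i|w_i|\|u_i\|^2=t_0\Big[\frac d{d+4}+\op(1)\Big].
\]
Since $m(X_i)-m(x)=O(h)$ when $J_i=1$, expanding the exponential gives $\beta_H=\sum w_i[m(X_i)-m(x)]+\Op(h^3)$ and $z_H-\ell=\Op(h^2)$. In the same way, $z_G-\ell=\Op(h^2\log^2n)$, so $|z_H-z_G|^2=\op(h^2)$. Theorem~\ref{t1}, (\ref{short}) and (\ref{hopt}) now give, uniformly,
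\[
\E_*\tilde\Delta_H^2\le\frac{d^2t_0^2}{(d+4)^2}+\frac{4dt_0^2}{(d+4)^2}+\op(h^4)=r_n[1+\op(1)].
\]

\emph{Lower bound.} The trends $m_\pm(t)=\pm t_0\,g((t-x)/h)$ belong to $\mathcal M(L)$. Let $\mu^\pm$ and $\Sigma^\pm$ be the mean and covariance of the sines and cosines of the responses, when the trend is $m_\pm$ and the errors have means $\mu_0$ and covariance $\Sigma^0$. They are obtained by rotating each pair of coordinates through an angle $O(h^2)$, so $\Sigma^\pm=\Sigma^0+o(1)$.

The vector $e=(\mu^+-\mu^-)/2$ has sine coordinates $\ell\sin m_+(X_i)$ and zero cosine coordinates. By (\ref{lln}) and (\ref{hopt}), $\|e\|^2\sim\ell^2t_0^2Nf(x)\int g^2=4\tau_1/d$. Thus
\[
ee^\top=\diag\big((4\tau_1/d)\,bb^\top,\,0\big)+o(1).
\]
Fix $q\in(0,1)$ with $q^2>4/(d+4)$. For $s=\pm1$, form the affine combination of the first and second uncentered moments of the two models, with coefficients $(1+s/q)/2$ and $(1-s/q)/2$. The corresponding mean and covariance are
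\[
\frac{\mu^++\mu^-}2+\frac sq\,e,\qquad\frac{1+s/q}2\,\Sigma^++\frac{1-s/q}2\,\Sigma^--(q^{-2}-1)ee^\top.
\]
Affine combinations preserve the trace condition, and $\lambda_1=(q^{-2}-1)4\tau_1/d$ is smaller than $\tau_1$. By Lemma~\ref{l4} with $\lambda_2=0$, there are laws $Q_s$ for the responses with exactly these moments.

The mixtures
\[
P_\pm=\frac{1\pm q}2\,Q_1+\frac{1\mp q}2\,Q_{-1}
\]
then have mean $\mu^\pm$ and covariance $\Sigma^\pm$. Rotating back shows that, under $P_\pm$, the errors $\Theta_i-m_\pm(X_i)$ have a law in $\mathcal E_n$.

For any estimator $\check m$, put $d_\pm=|e^{\ii\check m}-e^{\pm\ii t_0}|$. Then $d_\pm^2=2\{1-\cos[\check m-m_\pm(x)]\}$ and $d_++d_-\ge2\sin t_0$. For $a\in[0,1]$ we have $ad_+^2+(1-a)d_-^2\ge a(1-a)(d_++d_-)^2$. Hence
\[
\frac{\E_{P_+}d_+^2+\E_{P_-}d_-^2}2=\frac12\sum_{s=\pm1}\E_{Q_s}\Big[\frac{1+sq}2\,d_+^2+\frac{1-sq}2\,d_-^2\Big]\ge(1-q^2)\sin^2t_0.
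\]
Letting $n\to\infty$ and then $q^2\downarrow4/(d+4)$ gives the lower bound $r_n[1+\op(1)]$.\qed

\end{document}
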